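\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\var}{\mathit{Var}}
\newcommand{\Dp}{\ensuremath{\mathrm{D}^p}}
\newcommand{\Dptwo}{\ensuremath{\mathrm{D}^p_2}}
\newcommand{\Sig}[1]{\ensuremath{\Sigma^p_{#1}}}

\title{One reduction for size after forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forgetting variables from a formula keeps only what the formula says about the
other variables. Liberatore studied whether the result can be written in CNF
within a given number of literal occurrences. With the bound in unary, he proved
this problem \Dp-hard and in \Sig2 for Horn formulae, and \Dptwo-hard and in
\Sig3 for CNF formulae, where hardness holds even on inputs of minimal size.
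This article gives a short proof of the same results. One reduction replaces the
original four, and neither resolution nor superredundancy is needed. Every lower
bound on size comes from changing one variable at a time in a falsifying
assignment.
\end{abstract}

\section{Introduction}

Saying less may take more space. Suppose that each of $a$, $b$ and $c$ implies
$x$, and that $x$ implies each of $d$, $e$ and $f$. These are six implications.
Once $x$ is forgotten, nine are needed: one from each of the first three
variables to each of the last three. Whoever forgets in order to save memory has
to ask whether the result fits in the space available.

Liberatore~\cite{ghosts} studied the complexity of this question for a size
bound in unary. It is \Dp-hard and in \Sig2 for Horn formulae, and \Dptwo-hard
and in \Sig3 for CNF formulae. Both hardness results hold even if the input
formula is minimal, so they cannot be blamed on a badly written input.

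His proof has four reductions, one each for coNP, NP, $\Pi^p_2$ and \Sig2. Each
comes with its own proof that the formula it produces is minimal, based on the
theory of superredundancy~\cite{super}. Each has to establish the exact minimal
size after forgetting on its positive instances, because the reductions are
merged by adding sizes. In two of them this takes an analysis of the clauses
that resolution can derive.

The proof given here avoids that work in three ways.

\begin{itemize}
\item Minimality is obtained once, at the end, by a transformation that applies
to every satisfiable formula.
\item The minimal size after forgetting is never determined. A few clauses are
made so long that only their number matters. How the rest of the formula could
be rewritten is irrelevant.
\item The Horn case and the general case are the same reduction, run on
different inputs.
\end{itemize}

The only outside results used to reprove Liberatore's theorems are the hardness
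of satisfiability and of $\exists\forall$QBF, and the tractability of Horn
satisfiability. In particular, no hardness result about formula minimization is
assumed.

Section~\ref{preliminaries} fixes the notation and encodes the problem the
reduction starts from. Section~\ref{forgetting} defines forgetting, discusses
earlier work and deals with minimality. Section~\ref{reduction} gives the
reduction. Sections~\ref{horn} and~\ref{general} derive the two theorems; the
former also notes that a known learning algorithm improves the Horn upper bound.
Proofs are in Appendix~\ref{proofs}.

\section{Preliminaries}
\label{preliminaries}

\subsection{Formulae}

A formula is a set of clauses, and a clause is a set of literals. Tautological
clauses are not allowed, and are dropped whenever a construction yields them. A
formula is Horn if no clause has two positive literals. The variables of $A$ are
$\var(A)$. Its \emph{size} $\|A\|$ is the sum of the lengths of its clauses. It
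is \emph{minimal} if no equivalent formula has smaller size.

A set of variables also stands for their conjunction, that is, for a set of
positive unit clauses. For a set of variables $Q$ and a formula $A$, let
\[
Q \to A \;=\; \Big\{\, c \vee \bigvee_{q \in Q} \neg q \;\Big|\; c \in A \,\Big\}.
\]
This formula says that $A$ holds if all of $Q$ is true. It is Horn if $A$ is.
For a single variable, $g \to A$ means $\{g\} \to A$.

\subsection{Witnesses}
\label{witnesses}

A language is in \Dp\ if it is the intersection of one in NP and one in coNP. It
is in \Dptwo\ if it is the intersection of one in \Sig2 and one in $\Pi^p_2$.
Hardness is under polynomial-time many-one reductions. The following problem
serves both levels.

\begin{definition}
An \emph{instance} consists of a set $X$ of $n \geq 1$ variables, a formula $F$
over $X$ without the empty clause, and a formula $G$. Let
$Y = \var(G) \setminus X$. A \emph{witness} is an assignment to $X$ that
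satisfies $F$ and does not extend to a model of $G$. The instance is
\emph{plain} if $G$ consists of the empty clause.
\end{definition}

The witnesses of a plain instance are the models of $F$, so their existence is
NP-hard~\cite{cook}. When $F = \emptyset$, a witness exists exactly if
$\exists X \forall Y . \neg G$ is valid, which is
\Sig2-hard~\cite{stockmeyer,wrathall}. Therefore, given two instances $I$ and
$I'$, deciding whether
\begin{equation}
\label{source}
\text{$I$ has a witness and $I'$ has none}
\end{equation}
is \Dptwo-hard in general and \Dp-hard on plain instances.

An instance is encoded with two sets of fresh variables. The first, $V$, has a
variable $v_l$ for each of the $2n$ literals $l$ over $X$. An assignment to $X$
is identified with the set of the $n$ variables $v_l$ whose literal it makes
true. A subset of $V$ is \emph{consistent} if it contains no pair
$v_x, v_{\neg x}$. The second set, $T$, has a variable $t_c$ for each member $c$
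of the family of sets of literals
\[
\mathcal{C} = F \cup \{\{x, \neg x\} \mid x \in X\}.
\]
Let $G^\circ$ be $G$ with each literal $l$ over $X$ replaced by
$\neg v_{\neg l}$. The encoding is
\[
K = D \cup R, \qquad\text{where}\qquad
D = \{\neg v_l \vee t_c \mid l \in c \in \mathcal{C}\}, \qquad
R = T \to G^\circ .
\]
The variables of $V$ occur in $K$ only negatively. If the instance is plain, $R$
is a single negative clause and $K$ is Horn.

\begin{lemma}
\label{encoding}
Let $S \subseteq V$ be consistent or have at most $n$ elements. Then $K$ has a
model whose true variables in $V$ are exactly $S$ if and only if $S$ is not a
witness.
\end{lemma}

\section{Forgetting}
\label{forgetting}

\begin{definition}
A formula $B$ over $\var(A) \setminus W$ \emph{expresses forgetting} $W$ from
$A$ if $A$ and $B$ have the same consequences over $\var(A) \setminus W$.
\end{definition}

Equivalently, an assignment $M$ to the remaining variables satisfies $B$ if and
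only if it extends to a model of $A$. This condition is sufficient because the
consequences of $A$ over these variables are the formulae true in every $M$ that
extends. It is necessary because the clause falsified by $M$ alone is entailed
by both formulae or by neither. Only this form of the definition is used below.

\subsection{Size of forgetting}

The \emph{size problem} takes a formula $A$, a set of variables $W$ and a number
$k$ in unary. It asks whether some formula of size at most $k$ expresses
forgetting $W$ from $A$.

With $W = \emptyset$ this is formula minimization, which is NP-complete for Horn
formulae~\cite{maier,hammer} and \Sig2-complete for CNF formulae~\cite{umans}.
These results say nothing about minimal inputs. As explained in~\cite{ghosts},
the same goes for Zhou's hardness result for forgetting~\cite{zhou}. Checking
whether a \emph{given} formula expresses forgetting is coNP-complete for Horn
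formulae and $\Pi^p_2$-complete in general; see~\cite{common} and the earlier
work cited there.

Several ingredients of the present proof are borrowed. The variables for
literals and clauses come from the reductions of~\cite{ghosts}, and so do the
clauses that let a witness imply all literal variables. The link between the
size of a set of implications and the smallest set of variables that implies all
others goes back to Maier~\cite{maier}. Splitting a clause on a fresh variable
to protect it from minimization is proposed in~\cite{super}. Making a variable
expensive by replacing it with a long conjunction is the weighting technique of
Buchfuhrer and Umans~\cite{buchfuhrer}, recently used also
in~\cite{jaakkola}. Padding with fresh variables that matter only when a formula
is not valid is a common way to prove minimization coNP-hard; an example is
in~\cite{dehaan}. The contribution of this article is to combine these ideas so
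that the minimal results of forgetting need not be described.

\subsection{Necessary literals}

To \emph{flip} a variable in an assignment is to change its value and nothing
else. The next lemma is the observation behind the classical test for essential
prime implicates. A version for a single literal is in~\cite{ghosts}. What
matters here is that many literals are forced into the same clause.

\begin{lemma}
\label{flip}
Let an assignment $M$ falsify a clause $b$ of a formula $B$. Then $b$ mentions
every variable whose flip turns $M$ into a model of $B$, with the sign that is
false in $M$.
\end{lemma}

\subsection{Minimal formulae}

Given a formula $A$, take a fresh variable $g$ and a fresh \emph{selector}
variable $s_c$ for each clause $c \in A$, and let
\[
A^* = \{\neg g \vee s_c ,\; \neg s_c \vee c \mid c \in A\}.
\]
This formula is Horn if $A$ is.

\begin{lemma}
\label{star}
If $A$ is satisfiable, then $A^*$ is minimal, and $g \to A$ expresses forgetting
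the selectors from $A^*$.
\end{lemma}

A reduction may thus ignore minimality until its last step. The price is one
more literal in each clause.

\section{Size after forgetting, the reduction}
\label{reduction}

Condition~(\ref{source}) has two halves, and each is given its own formula. The
first formula has a small result of forgetting if no witness exists. For a set
$Z$ of fresh variables, let
\[
E = \{\neg v_x \vee \neg v_{\neg x} \mid x \in X\}, \qquad
U = E \cup (Z \to K).
\]
Without a witness, every model of $E$ extends to a model of $K$, and forgetting
erases the second part of $U$. A witness leaves a clause that mentions all of
$Z$.

\begin{lemma}
\label{universal}
If the instance has no witness, $E$ expresses forgetting $T \cup Y$ from $U$.
If it has one, every formula that expresses this forgetting has size at least
$|Z|$.
\end{lemma}

The second formula can be shortened if a witness exists. For a nonempty set $Q$
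of fresh variables, let
\[
H = D \cup \{r \vee v \mid r \in R,\ v \in V\}, \qquad
P = H \cup (Q \to V).
\]
The formula $H$ says that $D$ holds, and that either $R$ holds or all of $V$ is
true. Under $H$ a witness implies all of $V$, so that $n$ of the $2n$ clauses of
$Q \to V$ are enough. Without a witness, at least $n+1$ clauses have to mention
all of $Q$.

\begin{lemma}
\label{existential}
If $S$ is a witness, $P$ is equivalent to $H \cup (Q \to S)$. If the instance
has no witness, every formula equivalent to $P$ has size at least $(n+1)|Q|$.
\end{lemma}

The reduction builds $P$ from $I$ and $U$ from $I'$, and applies
Lemma~\ref{star} to their union. It takes $Q$ large enough to outweigh $H$ and
$E$, and then $Z$ large enough to exceed the size bound by itself.

\begin{lemma}
\label{merge}
From two instances $I$ and $I'$ one can compute in polynomial time a minimal
formula $A^*$, a set of variables $W$ and a unary number $k$ with the following
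properties.
\begin{enumerate}
\item If (\ref{source}) holds, a formula $B_0$ of size $k$ expresses forgetting
$W$ from $A^*$.
\item Otherwise, every formula that expresses this forgetting has size greater
than $k$.
\item If $I$ and $I'$ are plain, $A^*$ and $B_0$ are Horn.
\end{enumerate}
\end{lemma}

\section{Size after forgetting, Horn case}
\label{horn}

Plain instances give the first theorem of~\cite{ghosts} on the size problem.

\begin{theorem}
\label{horn-theorem}
For Horn formulae and a unary bound, the size problem is \Dp-hard and in \Sig2.
Hardness holds already for minimal Horn formulae. These claims hold whether the
result of forgetting is required to be Horn or may be any CNF formula.
\end{theorem}

Liberatore conjectured that the problem is \Sig2-complete. The following side
remark, which the theorems do not depend on, shows that this would collapse the
polynomial hierarchy to $\Delta^p_2 = \mathrm{P}^{\mathrm{NP}}$. It is a
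consequence of the learning algorithm of Angluin, Frazier and Pitt~\cite{afp}.

\begin{proposition}
\label{delta}
For Horn formulae and a unary bound, the size problem is in $\Delta^p_2$.
\end{proposition}

\section{Size after forgetting, general case}
\label{general}

Arbitrary instances give the second theorem, with no further construction.

\begin{theorem}
\label{general-theorem}
For CNF formulae and a unary bound, the size problem is \Dptwo-hard and in
\Sig3. Hardness holds already for minimal CNF formulae.
\end{theorem}

\section{Conclusions}

The known hardness of size after forgetting follows from one encoding, used
twice, and one observation about flipping variables, used three times. The
restriction to minimal inputs costs little: the variables that make a formula
minimal can be forgotten along with the others.

The exact complexity is not settled here. With a unary bound, the Horn problem
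is \Dp-hard and in $\Delta^p_2$, and the general problem is \Dptwo-hard and in
\Sig3.

\appendix
\section{Proofs}
\label{proofs}

\begin{proof}[\bf Proof of Lemma~\ref{encoding}]
Make $S$ true and $V \setminus S$ false. Say that $S$ meets $c \in \mathcal{C}$
if $v_l \in S$ for some $l \in c$. A witness meets every member of
$\mathcal{C}$.

If $S$ does not meet some $c$, it is not a witness, and $K$ is satisfied by
making $t_c$ false and the rest of $T$ true.

Otherwise, $S$ contains at least one variable of each pair $v_x, v_{\neg x}$,
and by assumption exactly one. It is thus an assignment to $X$, and it satisfies
$F$. The formula $D$ holds exactly when all of $T$ is true, which reduces $R$ to
$G^\circ$. Each literal $\neg v_{\neg l}$ has the value that $S$ gives to $l$.
Hence $K$ can be satisfied if and only if $S$ extends to a model of $G$, that
is, if and only if $S$ is not a witness.
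\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{flip}]
Such a flip changes $b$ from false to true, so $b$ mentions the flipped
variable. All literals of $b$ are false in $M$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{star}]
The formula $A^*$ entails $g \to A$. Conversely, a model of $g \to A$ extends to
a model of $A^*$ by giving every selector the value of $g$. This proves the
claim about forgetting.

For each clause $d \in A^*$, choose an assignment $M$ as follows.
\begin{itemize}
\item If $d = \neg s_c \vee c$: falsify $c$, make $s_c$ true, and make $g$ and
the other selectors false.
\item If $d = \neg g \vee s_c$: satisfy $A$, make $s_c$ false, and make $g$ and
the other selectors true.
\end{itemize}
In both cases $M$ falsifies $d$, and flipping any variable of $d$ gives a model
of $A^*$. Let $B$ be a minimal formula equivalent to $A^*$. Some clause
$b \in B$ is false in $M$, and $d \subseteq b$ by Lemma~\ref{flip}. Since $B$
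entails $d$, replacing $b$ with $d$ preserves equivalence, so $b = d$ by
minimality. Therefore $A^* \subseteq B$, and $A^*$ is minimal.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{universal}]
Consider an assignment to $V \cup Z$, and let $S$ be its true variables in $V$.
By Lemma~\ref{encoding}, it extends to a model of $U$ if and only if $S$ is
consistent and, in addition, some variable of $Z$ is false or $S$ is not a
witness. If there is no witness, this condition is just $E$.

If $S$ is a witness, the assignment that makes exactly $S \cup Z$ true does not
extend, but does after flipping any variable of $Z$. By Lemma~\ref{flip}, every
formula expressing forgetting has a clause that mentions all of $Z$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{existential}]
Let $S$ be a witness. Then $K \cup S$ is unsatisfiable: since $V$ occurs only
negatively in $K$, a model would remain one after making $V \setminus S$ false,
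contrary to Lemma~\ref{encoding}. A model of $H \cup S$ satisfies $D$, so it
falsifies $R$, so it satisfies $V$. Hence the subset $H \cup (Q \to S)$ of $P$
entails all of $P$.

Now suppose that there is no witness, and that $B$ is equivalent to $P$ with
$\|B\| < (n+1)|Q|$. Call a clause \emph{long} if it contains $\neg q$ for every
$q \in Q$. At most $n$ clauses of $B$ are long.

Every assignment that makes $V \cup T$ true satisfies $P$, and so $B$. Each
clause $b \in B$, not being a tautology, therefore has a positive literal in
$V \cup T$. If this literal is in $V$, call it $u_b$. If it is $t_c$, let
$u_b = v_l$ for some $l \in c$. Either way, $u_b \in V$ and $D \cup \{u_b\}$
entails $b$.

The set $S = \{u_b \mid b \in B \text{ is long}\}$ has at most $n$ elements and
is not a witness. By Lemma~\ref{encoding}, $K$ has a model $M$ whose true
variables in $V$ are exactly $S$. Let $M$ make all of $Q$ true. As a model of
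$K$, it satisfies $H$. It falsifies $Q \to V$, because $|S| < 2n$. So $M$
falsifies some $b \in B$, while flipping any variable of $Q$ gives a model of
$P$. By Lemma~\ref{flip}, $b$ is long. But then $M$ satisfies $D \cup \{u_b\}$
and therefore $b$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{merge}]
Encode $I$ and $I'$ over disjoint variables, with primes marking what is built
from $I'$. Let $h = \|g \to (H \cup E')\|$, which depends on neither $Q$ nor
$Z$. Choose
\[
|Q| = h + 2n + 1, \qquad |Z| = (n+1)|Q|, \qquad k = |Z| - 1 .
\]
Build $P$ from $I$ and $Q$, build $U'$ from $I'$ and $Z$, and let
$A = P \cup U'$. The output is $A^*$, the set $W$ made of the selectors and
$T' \cup Y'$, and $k$. All of it is computable in polynomial time, with $k$ in
unary.

The formula $P$ is satisfied by making all its variables true, and $U'$ by
making all its variables false. Hence $A$ is satisfiable, and $A^*$ is minimal
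by Lemma~\ref{star}. By the same lemma, an assignment to the variables outside
$W$ extends to a model of $A^*$ if and only if
\begin{equation}
\label{projection}
\text{it makes $g$ false, or it both satisfies $P$ and extends to a model of $U'$.}
\end{equation}

1. Let $I$ have a witness $S$ and $I'$ have none. By (\ref{projection}) and
Lemmas~\ref{universal} and~\ref{existential}, forgetting is expressed by
\[
B_0 = g \to \big(H \cup E' \cup (Q \to S)\big),
\]
whose size is $h + n(|Q|+2) = k$.

2. Let $B$ express forgetting. Substituting truth values for variables and
simplifying does not increase its size. By (\ref{projection}), making $g$ true
and $V' \cup Z$ false turns $B$ into a formula equivalent to $P$. So if $I$ has
no witness, $\|B\| \geq (n+1)|Q| > k$ by Lemma~\ref{existential}. Likewise,
making $g$ and $\var(P)$ true turns $B$ into a formula that expresses forgetting
$T' \cup Y'$ from $U'$. So if $I'$ has a witness, $\|B\| \geq |Z| > k$ by
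Lemma~\ref{universal}.

3. For plain instances $R$ and $R'$ have no positive literal. Hence $H$ and $K'$
are Horn, and so are $P$, $U'$, $A^*$ and $B_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{horn-theorem} and~\ref{general-theorem}]
Lemma~\ref{merge} reduces (\ref{source}) to the size problem for minimal
formulae, which is therefore \Dptwo-hard. On plain instances it gives
\Dp-hardness for minimal Horn formulae. This covers both Horn and CNF results of
forgetting, since $B_0$ is Horn while the lower bound holds for all CNF
formulae.

For membership, guess a formula $B$ of size at most $k$ over
$\var(A) \setminus W$, Horn if so required. The guess has polynomial length
because $k$ is unary. Then check, for all assignments $M$ to these variables,
that $M$ satisfies $B$ if and only if $A$ is satisfiable under $M$. For a fixed
$M$ the check takes polynomial time if $A$ is Horn, and one call to an NP oracle
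otherwise. This places the problem in \Sig2 and in \Sig3, respectively.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{delta}]
The result of~\cite{afp} is a deterministic algorithm that finds a Horn formula
equivalent to an unknown Horn formula of $m$ clauses over $N$ given variables,
in time polynomial in $m$ and $N$. It asks two kinds of queries: whether an
assignment is a model, and whether a proposed Horn formula is equivalent to the
unknown one. A negative answer to the latter comes with an assignment on which
the two differ.

Every clause entailed by a Horn formula $A$ contains a Horn clause entailed by
$A$, because the models of $A$ are closed under intersection. So if a formula of
size at most $k$ expresses forgetting, shortening its clauses gives a Horn one,
with at most $k+1$ clauses.

Run the algorithm on the variables $\var(A) \setminus W$ for the time allowed by
$m = k+1$, taking as models the assignments that extend to models of $A$. A
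query of the first kind is a Horn satisfiability test. Counterexamples for the
second kind are thus recognizable in polynomial time, and an NP oracle finds one
if it exists. If time runs out, reject. Otherwise, the output is a Horn formula
that expresses forgetting. Accept if it is equivalent to a Horn formula of size
at most $k$. This is one more NP query, since equivalence of Horn formulae is
decidable in polynomial time.
\end{proof}

\end{document}
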